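# Combinatorial Bandits to Second Order: The Price of Polynomial Regret and the Pareto Optimality of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two lower-order terms in regret bounds for linear combinatorial semi-bandits: the $\ln\ln T$ term and the additive term $\Delta_{\min}^{-k}$. For means in a known interval, we prove a second-order Graves–Lai lower bound for every action set. For disjoint actions of size $m$, on almost all instances of an open set, regret $C(\mu)(\ln T+b\ln\ln T)$ with the optimal constant $C(\mu)$ requires $b+k\ge m/2$. We give a policy achieving equality for each $k\ge2$. Natural Thompson Sampling (TS) also achieves equality, with $k=m$ and $b=-m/2$. Its exponential term therefore cannot be removed for free by any algorithm.

## 1 Introduction and Setting

We study linear combinatorial bandits under semi-bandit feedback. A family $\mathcal A\subset\{0,1\}^d$ of actions is given, each viewed as a set of at most $m$ items. In round $t$ the learner picks $A(t)\in\mathcal A$, sees the rewards of its items and earns their sum. All rewards are independent, and item $i$ has unknown mean $\mu_i$.

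Let $A^\star$ be the optimal action, $\Delta_A=(A^\star-A)^\top\mu$, and $\Delta_{\min}$ the smallest positive gap. Let $M_A(T)$ and $N_i(T)$ count the selections of action $A$ and item $i$ in the first $T$ rounds. The regret is
$$R(T,\mu)=\sum_{A}\Delta_A\,\mathbb E_\mu M_A(T).$$

The learner does not know $T$. It knows that $\mu\in\Theta=J^d$, where $J=[u_0,u]$, and which of two models applies:

- **Gaussian:** rewards have variance $1$, and $J=[0,1]$.
- **Bernoulli:** $0<u_0<u<1$.

Write $V(y)$ for the variance at mean $y$, and $V_0=\min_JV$. In both models rewards are $1$-subgaussian. The divergence $\mathrm{kl}(x,y)=\int_x^y\frac{s-x}{V(s)}ds$ is smooth and jointly convex on $J^2$, where
$$\partial_y^2\mathrm{kl}\ge1,\qquad \tfrac12(y-x)^2\le \mathrm{kl}(x,y)\le\tfrac1{2V_0}(y-x)^2 .$$

A policy has **degree** $k\ge2$ if, for some constant $c$,
$$R(T,\mu)\le c\Big(\frac{\ln T}{\Delta_{\min}}+\frac1{\Delta_{\min}^{k}}\Big)\tag{1}$$
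for all $T\ge2$ and all $\mu\in\Theta$ with a unique optimal action. The constant may depend arbitrarily on $\mathcal A$ and on the model. An additive term polynomial in $m,d,1/\Delta_{\min}$ requires a degree independent of $m$.

Call $\mu$ *generic* if it is interior to $\Theta$, all action values are distinct, and $\sum_{i\in A^\star\setminus A}\mu_i\ne u|A\setminus A^\star|$ for $A\ne A^\star$. Almost every $\mu$ is generic. Its *confusing instances* form the set $\Lambda=\bigcup_{A\ne A^\star}\Lambda_A$, where
$$\Lambda_A=\{\lambda\in\Theta:\ \lambda_i=\mu_i\text{ for }i\notin A\setminus A^\star,\ \ (A-A^\star)^\top\lambda\ge0\}.$$
For weights $(w_A)_{A\neq A^\star}$ put $w^{(i)}=\sum_{A\ni i}w_A$. The Graves–Lai lower bound on the coefficient of $\ln T$ [2, 3] is
$$C(\mu)=\min_{w\ge0}\Big\{\sum_{A\ne A^\star}w_A\Delta_A:\ \sum_iw^{(i)}\mathrm{kl}(\mu_i,\lambda_i)\ge1\ \text{ for all }\lambda\in\Lambda\Big\}.\tag{2}$$
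We ask how small $R(T,\mu)-C(\mu)\ln T$ can be for a policy of degree $k$.

## 2 Related Work and Contribution

The first-order theory starts with Lai and Robbins [1]. For combinatorial TS, the bounds of Wang and Chen [4] and Perrault et al. [5] contain a power of $1/\Delta_{\min}$ that grows with $m$, equal to $4m+2$ in [5]. Zhang and Combes [6] proved that TS with Beta priors does suffer regret of order at least $\Delta_{\min}^{1-m}$ on two disjoint actions. They then proposed BG-CTS [7], with the bound
$$O\Big(\frac{d\ln m}{\Delta_{\min}}\ln T+\frac{d^2m\ln m}{\Delta_{\min}}\ln\ln T\Big)+P,$$
where $P$ is a polynomial of degree $20$ in $1/\Delta_{\min}$. The middle term comes from an exploration threshold containing $m\ln\ln t$, taken from Degenne and Perchet [8].

BG-CTS ignores both the reward family and $\Theta$. It can still do exponentially better than *natural* TS, which uses the correct likelihood. This is the mismatched sampling paradox of [7]. Huang, Hu and Pan [9] have since studied the worst-case regret of particular Gaussian samplers. These works do not say whether exchanging $\Delta_{\min}^{-\Omega(m)}$ for $m\ln\ln T$ is necessary.

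In classical bandits the second-order term is negative, of order $\ln\ln T$. Honda and Takemura [10] give an upper bound. Garivier, Ménard and Stoltz [11] give a lower bound of the same order, under a uniformity assumption similar to (1). Jun and Zhang [12] construct a finite structured problem in which an uninformative arm needs $\Omega(\ln\ln T)$ pulls. We know of no earlier lower bound relating this term to the action size and to the additive term.

**Our contribution:** **(i)** We prove a second-order lower bound for every action set and every policy of degree $k$.

**(ii)** For disjoint actions, the family used in [6, 7], we match its coefficient exactly, for every $k\ge2$ and almost every instance.

**(iii)** On the same family, natural TS has degree exactly $m$ and meets the lower bound on an open set. This limits the paradox: every policy of smaller degree loses to natural TS by an unbounded amount on almost all of that set.

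The lower bound adapts Rissanen's volume argument from universal coding [13]. Its closest analogue in sequential testing is due to Pollak [14]. The upper bounds use Robbins' method of mixtures [15] and an inequality of Agrawal and Goyal [16].

## 3 Algorithms

Both algorithms are stated for *disjoint actions*: $\mathcal A$ partitions $[d]$ into at least two blocks of size $m$.

### 3.1 Notation

Let $x^A\in J^m$ be the means in block $A$, let $v^\star=A^{\star\top}\mu$, and put $D(x,y)=\sum_i\mathrm{kl}(x_i,y_i)$. For $x$ interior to $J^m$ and $\mathbf 1^\top x<v<mu$, define
$$I(x,v)=\min\{D(x,y):y\in J^m,\ \mathbf 1^\top y\ge v\}.$$
The minimizer $y$ is unique, and satisfies $y\ge x$ and $\mathbf 1^\top y=v$. Put $S=\{i:y_i=u\}$ and $r(x,v)=1+|S|\le m$. The optimality conditions read
$$\frac{y_i-x_i}{V(y_i)}=\eta-\zeta_i,\qquad\eta>0,\quad\zeta_i\ge0,\quad\zeta_i=0\text{ for }i\notin S.\tag{3}$$

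The pair $(x,v)$ is *regular* if $\zeta_i>0$ for all $i\in S$. An interior instance with a unique optimal action is regular if $(x^A,v^\star)$ is regular for every $A\ne A^\star$. Almost every instance is regular (Lemma 10). We abbreviate $I_A=I(x^A,v^\star)$ and $r_A=r(x^A,v^\star)$.

For the first $n$ observations of a block, let $\hat x_n$ be the empirical mean and $\ell_n(z)=\prod_i\ell_{i,n}(z_i)$ the likelihood. An algorithm is specified by *odds* $\Phi_n(v)\in[0,\infty]$, computed from these observations and nondecreasing in $v$. In each round, every action independently draws an index $\theta_A$ with
$$\mathbb P(\theta_A>v\mid\text{history})=\frac1{1+\Phi_{A,n}(v)},$$
where $n$ is its current number of selections. The largest index is played, with ties broken in a fixed order.

### 3.2 U-CTS

U-CTS is natural TS with the uniform prior on $\Theta$. Its odds are
$$\Phi_n(v)=\frac{\int_{J^m}\ell_n(z)\mathbf 1\{\mathbf 1^\top z\le v\}\,dz}{\int_{J^m}\ell_n(y)\mathbf 1\{\mathbf 1^\top y>v\}\,dy}.$$

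### 3.3 MOS

Mixture Odds Sampling with parameter $k$, written MOS$(k)$, uses
$$\Phi_n(v)=n^k\int_0^{1/V_0}\eta^{k+1}e^{n\eta v}\prod_{i=1}^m\psi_{i,n}(\eta)\,d\eta,$$
where
$$\psi_{i,n}(\eta)=\min_{y\in J}\ e^{-n\eta y}\int_J\frac{\ell_{i,n}(z)}{\ell_{i,n}(y)}\cdot\frac{1+\sqrt n\,e^{-\sqrt n\,|z-y+\eta V(y)|}}{3}\,dz .$$
An unplayed action has index $+\infty$. The kernel in $\psi_{i,n}$ has mass at most one. Its peak lies at the mean that (3) predicts for an item outside $S$, and its flat part serves the items in $S$.

## 4 Main Results

Let $\mathcal A$ be arbitrary and $\mu$ generic. A *certificate* is a finitely supported family $(\gamma_\lambda)_{\lambda\in\Lambda}$ of nonnegative weights such that
$$\sum_\lambda\gamma_\lambda=C(\mu),\qquad\sum_\lambda\gamma_\lambda\sum_{i\in A}\mathrm{kl}(\mu_i,\lambda_i)\le\Delta_A\quad\text{for all }A.\tag{4}$$
This is a dual solution of (2), and one always exists (Lemma 5). An item $i$ is *essential* if $w^{(i)}>0$ for every optimal $w$ in (2). Define
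$$r(\lambda)=1+|\{i\text{ essential}:\lambda_i=u\}|.$$

**Theorem 1.** For every action set and every policy of degree $k\ge2$, the following holds for Lebesgue-almost every $\mu\in\Theta$ and every certificate $\gamma$:
$$\limsup_{T\to\infty}\frac{R(T,\mu)-C(\mu)\ln T}{\ln\ln T}\ \ge\ \sum_\lambda\gamma_\lambda\Big(\frac{r(\lambda)}2-k\Big).$$
For disjoint actions, $C(\mu)=\sum_{A\ne A^\star}\Delta_A/I_A$, and the right side equals $\sum_{A\ne A^\star}\frac{\Delta_A}{I_A}\big(\frac{r_A}2-k\big)$.

**Theorem 2.** For disjoint actions and $k\ge2$, MOS$(k)$ satisfies
$$R(T,\mu)\le c\Big(\frac{d\ln T}{\Delta_{\min}}+\frac{dm^2}{\Delta_{\min}^2}+\frac d{\Delta_{\min}^k}\Big),$$
where $c$ depends only on $k$ and the reward model. At every regular instance,
$$R(T,\mu)\le\sum_{A\ne A^\star}\frac{\Delta_A}{I_A}\Big[\ln T+\Big(\frac{r_A}2-k\Big)\ln\ln T\Big]+O(1).$$

**Theorem 3.** For disjoint actions with $m\ge2$, U-CTS has degree $m$. At every regular instance,
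$$R_{\text{U-CTS}}(T,\mu)\le\sum_{A\ne A^\star}\frac{\Delta_A}{I_A}\Big[\ln T-\frac{r_A}2\ln\ln T\Big]+O(1).$$

The $O(1)$ terms depend on the instance. Let $\Theta_m$ be the set of regular instances with $r_A=m$ for all $A\ne A^\star$. This set is open, and $C(\mu)\ge V_0^3d/(5\Delta_{\min})$ on a nonempty open part of it (Lemma 10).

**Corollary 4.** Take disjoint actions with $m\ge2$ and any policy of degree $k$. For almost every $\mu\in\Theta_m$:

1. If $R(T,\mu)\le C(\mu)(\ln T+b\ln\ln T)+o(\ln\ln T)$, then $b+k\ge m/2$.
2. $\displaystyle\limsup_{T\to\infty}\frac{R(T,\mu)-R_{\text{U-CTS}}(T,\mu)}{\ln\ln T}\ge(m-k)\,C(\mu)$.

In particular, the smallest degree of U-CTS is $m$.

Thus a policy whose degree does not grow with $m$ exceeds the Graves–Lai term by $\Omega(dm\ln\ln T/\Delta_{\min})$ on some instances, at infinitely many horizons. Conversely, a bound $C(\mu)\ln T+O(\Delta_{\min}^{-k})$ is possible only if $k\ge m/2$. Natural TS is Pareto optimal for the pair $(b,k)$: neither can be lowered without raising the other.

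The trade-off binds when the leading constant is optimal. A larger constant, such as the one in [7], can absorb a $\ln\ln T$ term. Bernoulli rewards with $u=1$ are not covered, since that endpoint is at infinite divergence.

## 5 Regret Analysis: Lower Bound

The idea is that one confusing instance serves an $r$-dimensional family of true instances. After order $\ln T$ samples, about $(\ln T)^{r/2}$ members of this family can be told apart. Degree $k$ permits an error probability of about $(\ln T)^k/T$ under the confusing instance, and these members must share it.

Fix a policy of degree $k$. We regard the successive observations of each item as drawn in advance. The divergence between the laws of the first $T$ rounds under $\mu$ and $\lambda$ is
$$\mathrm{KL}_T(\mu,\lambda)=\sum_i\mathbb E_\mu[N_i(T)]\,\mathrm{kl}(\mu_i,\lambda_i).$$
Let $\mathfrak G_T$ be the event that $A^\star$ is played in at least $T/4$ rounds of $(T/2,T]$. For generic $\mu$, (1) and Markov's inequality give
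$$\mathbb E_\mu N_i(T)=O(\ln T)\quad(i\notin A^\star),\qquad\mathbb P_\mu(\mathfrak G_T)=1-O(\ln T/T).\tag{5}$$

### 5.1 Confusing instances

**Lemma 5.** Every generic $\mu$ has a certificate. Suppose $\gamma_\lambda>0$ and $\lambda\in\Lambda_A$, and put $B=A\setminus A^\star$ and $S=\{i:\lambda_i=u\}$. Then $(A-A^\star)^\top\lambda=0$, $S\subsetneq B$, and every item of $B\setminus S$ is essential.

**Proof.** If $\Lambda$ is empty, take $\gamma=0$. Otherwise let $H$ be the convex hull of the vectors $\big(\sum_{i\in A}\mathrm{kl}(\mu_i,\lambda_i)/\Delta_A\big)_{A\ne A^\star}$, for $\lambda\in\Lambda$. It is compact. With $q$ ranging over probability vectors, the minimax theorem gives
$$1/C(\mu)=\max_q\min_{h\in H}q^\top h=\min_{h\in H}\max_Ah_A.$$
Write a minimizer as a finite convex combination and multiply the weights by $C(\mu)$. This gives (4).

For any optimal $w$ and any certificate,
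$$C(\mu)=\sum_Aw_A\Delta_A\ge\sum_\lambda\gamma_\lambda\sum_iw^{(i)}\mathrm{kl}(\mu_i,\lambda_i)\ge C(\mu).$$
So the constraint in (2) is tight whenever $\gamma_\lambda>0$.

A tight point of $\Lambda_A$ cannot have $(A-A^\star)^\top\lambda>0$. Moving it slightly towards $\mu$ would keep it in $\Lambda_A$ and, by convexity, violate the constraint. This proves the tie, and genericity then excludes $S=B$. If some $i\in B\setminus S$ had $w^{(i)}=0$, raising $\lambda_i$ would produce a tight point without a tie. ∎

**Lemma 6.** Let $\mu$ be generic and $\Lambda_A\ne\emptyset$. There is $c>0$, depending on $\mu$ only through its coordinates outside $B=A\setminus A^\star$, with the following property. For all $\lambda\in\Lambda_A$ and $\epsilon\in(0,1]$, some $\lambda'\in\Lambda_A$ with $\|\lambda'-\lambda\|_\infty\le\epsilon$ has all its action values at least $c\epsilon$ apart. In particular, $A^\star$ has gap at least $c\epsilon$ under $\lambda'$.

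**Proof.** The set $\Lambda_A$ is convex and, by genericity, has positive volume in $\mathbb R^B$. Take $\lambda'=(1-\epsilon)\lambda+\epsilon z$ with $z\in\Lambda_A$. Two actions that agree on $B$ keep the nonzero difference they have under $\mu$. For any other pair, the $z$ giving a difference below $c\epsilon$ in absolute value have volume at most $2c$. For small $c$, these finitely many sets do not cover $\Lambda_A$. ∎

### 5.2 Essential items are sampled

**Lemma 7.** Let $\mu$ be generic with $\limsup_TR(T,\mu)/\ln T\le C(\mu)$. Then every essential item satisfies
$$\mathbb P_\mu\big(N_i(T)<\ln T/\ln\ln T\big)\to0.\tag{6}$$

**Proof.** The vectors $(M_A(T)/\ln T)_{A\ne A^\star}$ have bounded expectations, so they are tight. Let $\bar w$ be any weak limit point.

Take $\lambda\in\Lambda$ with distinct action values, and let $\mathcal L_T$ be the log-likelihood ratio of $\mu$ to $\lambda$. Only items outside $A^\star$ contribute to it. By (5) and the strong law of large numbers,
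$$\mathcal L_T=\sum_iN_i(T)\,\mathrm{kl}(\mu_i,\lambda_i)+o_{\mathbb P}(\ln T).$$
Since $A^\star$ is suboptimal under $\lambda$, (1) gives $\mathbb P_\lambda(\mathfrak G_T)=O(\ln T/T)$. Hence, for every $\delta>0$,
$$\mathbb P_\mu\big(\mathfrak G_T,\ \mathcal L_T\le(1-\delta)\ln T\big)\le T^{1-\delta}\,\mathbb P_\lambda(\mathfrak G_T)\to0.$$
So $\bar w$ almost surely satisfies the constraint of (2) indexed by $\lambda$.

By Lemma 6, a countable set of such $\lambda$ is dense in $\Lambda$, so $\bar w$ is almost surely feasible. Fatou's lemma gives $\mathbb E\sum_A\bar w_A\Delta_A\le C(\mu)$. Therefore $\bar w$ is almost surely optimal, and $\bar w^{(i)}>0$. This holds for every limit point, which implies (6). ∎

### 5.3 Divergence to a face

Fix actions $A^\star\ne A$ and put $B=A\setminus A^\star$. Fix sets $S\subsetneq B$ and $U$ with $B\setminus S\subset U\subset B$. Put $r=1+|U\cap S|$ and
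$$F=\{\lambda\in\Lambda_A:\ (A-A^\star)^\top\lambda=0,\ \ \lambda_i=u\text{ for }i\in S\}.$$
Let $\mathcal M$ be the set of generic $\mu$ with optimal action $A^\star$ such that $F\ne\emptyset$ and (6) holds for all $i\in U$. Given $\delta>0$, call $\mu\in\mathcal M$ *bad at $T$* if
$$\min_{\lambda\in F}\mathrm{KL}_T(\mu,\lambda)<\ln T+(r/2-k-\delta)\ln\ln T.$$

**Proposition 8.** As $p\to\infty$,
$$\frac1p\sum_{j=p+1}^{2p}\mathrm{Leb}\{\mu\in\mathcal M\text{ bad at }2^j\}\to0.$$

**Proof.** By Fubini's theorem and dominated convergence, we may fix the coordinates outside $U$ and integrate only over $\mu_U$. Then $\Lambda_A$ and $F$ are fixed. The polytope $F$ has dimension at most $|B\setminus S|-1=|U|-r$. Throughout, $T=2^j$ with $p<j\le2p$, so $\ln\ln T=\ln p+O(1)$.

*A finite set of alternatives.* Choose a $p^{-1/2}$-net inside every face of $F$, including $F$ itself. Perturb each point by Lemma 6 with $\epsilon=1/p$, and call the resulting set $\mathcal N$. Then $|\mathcal N|=O(p^{(|U|-r)/2})$.

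For fixed $\mu\in\mathcal M$, the first and second derivatives of $\mathrm{KL}_T(\mu,\cdot)$ on $\Lambda_A$ are $O(p)$, by (5). Its minimizer on $F$ lies in the relative interior of some face, and its derivative along that face vanishes there. Moving to a nearest net point of that face therefore costs $O(1)$. The perturbation also costs $O(1)$. Thus, uniformly in $j$,
$$\min_{\lambda'\in\mathcal N}\mathrm{KL}_T(\mu,\lambda')\le\min_{\lambda\in F}\mathrm{KL}_T(\mu,\lambda)+O(1).\tag{7}$$

*The permitted error.* Under $\lambda'\in\mathcal N$, all positive gaps are at least $c/p$, and $A^\star$ is suboptimal. The intervals $(2^{j-1},2^j]$ are disjoint, so (1) and $k\ge2$ give
$$\frac cp\sum_j2^{j-2}\,\mathbb P_{\lambda'}(\mathfrak G_{2^j})\le R(4^p,\lambda')=O(p^k).$$
Hence, uniformly over $\mathcal N$,
$$\sum_j2^j\,\mathbb P_{\lambda'}(\mathfrak G_{2^j})=O(p^{k+1}).\tag{8}$$

*Sharing the error.* Let $n_0=\lfloor p/(2\ln p)\rfloor$, and let $\tilde\mu_i$ be the mean of the first $n_0$ observations of item $i$. Define
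$$\mathfrak E_{j,\mu}=\mathfrak G_{T}\cap\big\{N_i(T)\ge n_0\text{ and }|\tilde\mu_i-\mu_i|\le p^{-1/2}\ln p\ \text{ for all }i\in U\big\}.$$
This event is determined by the first $T$ rounds. For fixed $\mu\in\mathcal M$, (5), (6) and Chebyshev's inequality give $\mathbb P_\mu(\mathfrak E_{j,\mu})\to1$, uniformly in $j$.

A given history belongs to $\mathfrak E_{j,\mu}$ for a set of $\mu_U$ of volume at most $(2p^{-1/2}\ln p)^{|U|}$. With $Q=\sum_{\lambda'\in\mathcal N}\mathbb P_{\lambda'}$, Fubini's theorem and (8) yield
$$\frac1p\sum_j\int2^jQ(\mathfrak E_{j,\mu})\,d\mu_U=O\big(p^{k-r/2}(\ln p)^{|U|}\big).$$
Give each $j$ weight $1/p$. By Markov's inequality, outside a set of pairs $(j,\mu_U)$ whose measure tends to zero,
$$Q(\mathfrak E_{j,\mu})\le p^{k-r/2+\delta/2}/T.\tag{9}$$

*Change of measure.* Suppose (9) holds, and write $\mathfrak E=\mathfrak E_{j,\mu}$ and $\mathfrak G=\mathfrak G_T$. Apply data processing to the partition $\mathfrak E,\ \mathfrak G\setminus\mathfrak E,\ \mathfrak G^c$, and then use (9) and (8). For every $\lambda'\in\mathcal N$,
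$$\begin{aligned}
\mathrm{KL}_T(\mu,\lambda')&\ge\mathbb P_\mu(\mathfrak E)\ln\frac1{\mathbb P_{\lambda'}(\mathfrak E)}+\mathbb P_\mu(\mathfrak G\setminus\mathfrak E)\ln\frac1{\mathbb P_{\lambda'}(\mathfrak G)}-\ln3\\
&\ge\mathbb P_\mu(\mathfrak G)\ln T+\mathbb P_\mu(\mathfrak E)\Big(\frac r2-k-\frac\delta2\Big)\ln p-\mathbb P_\mu(\mathfrak G\setminus\mathfrak E)\,O(\ln p)-\ln3\\
&=\ln T+\Big(\frac r2-k-\frac\delta2-o(1)\Big)\ln\ln T .
\end{aligned}$$
The $o(1)$ is uniform in $j$ and $\lambda'$. By (7), once $p$ exceeds a threshold depending on $\mu$, no pair satisfying (9) is bad. Dominated convergence in $\mu_U$ completes the proof. ∎

### 5.4 Putting everything together

Let $\mathcal B_j$ be the union of the sets of instances bad at $2^j$, over the finitely many choices of $(A^\star,A,S,U)$. Proposition 8 gives $\liminf_j\mathrm{Leb}(\mathcal B_j)=0$. By Fatou's lemma, almost every $\mu$ lies outside $\mathcal B_j$ for infinitely many $j$. Fix a generic $\mu$ with this property for every rational $\delta>0$.

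If $\limsup_TR(T,\mu)/\ln T>C(\mu)$, the left side in Theorem 1 is infinite. Otherwise Lemma 7 applies.

For each $\lambda$ with $\gamma_\lambda>0$, take $A,B,S$ as in Lemma 5, and let $U$ be the set of essential items in $B$. Then $\mu\in\mathcal M$, $\lambda\in F$ and $r=r(\lambda)$. By (4), for infinitely many $T$,
$$R(T,\mu)\ge\sum_\lambda\gamma_\lambda\mathrm{KL}_T(\mu,\lambda)\ge C(\mu)\ln T+\sum_\lambda\gamma_\lambda\Big(\frac{r(\lambda)}2-k-\delta\Big)\ln\ln T.$$
Now let $\delta\to0$.

For disjoint actions, (2) separates and gives $w_A=1/I_A$, so all items outside $A^\star$ are essential. The certificate puts weight $\Delta_A/I_A$ on the instance obtained by replacing $x^A$ with the minimizer defining $I_A$. This proves Theorem 1. ∎

## 6 Regret Analysis: Upper Bounds

### 6.1 Three properties of the odds

In (a) and (b), $x\in J^m$ is the true mean of a block and $0<\epsilon\le m$. Both are arbitrary.

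**(a)** $\sum_{n\ge0}\mathbb E_x\Phi_n(\mathbf 1^\top x-\epsilon)\le c_1\epsilon^{-k-1}$.

**(b)** For $n\ge c_3m^3/\epsilon^3$,
$$\mathbb P_x\Big(\ln\Phi_n(\mathbf 1^\top x+\epsilon)<\frac{n\epsilon^2}{c_2m}\Big)\le\exp\Big(-\frac{n\epsilon^2}{c_2m}\Big).$$

**(c)** Each regular pair $(x,v)$ has an exponent $b$ and a number $\rho>0$ such that
$$\Phi_n(v')\ge\rho\,n^{-b}e^{nI(\hat x_n,v')}$$
whenever $n\ge1/\rho$, $\|\hat x_n-x\|\le\rho$ and $|v'-v|\le\rho$.

**Proposition 9.** Under (a) and (b), every suboptimal action satisfies
$$\mathbb EM_A(T)\le c\Big(\frac{m\ln T}{\Delta_A^2}+\frac{m^3}{\Delta_A^3}+\frac1{\Delta_A^{k+1}}\Big),\tag{10}$$
where $c$ depends only on $c_1,c_2,c_3,k$. If (c) also holds at $(x^A,v^\star)$, then
$$\mathbb EM_A(T)\le(\ln T+b\ln\ln T)/I_A+O(1).\tag{11}$$

**Proof.** Put $L=\ln T$, $\epsilon=\Delta_A/2$ and $v_0=v^\star-\epsilon$. We first use the argument of [16]. Conditionally on the history, with $n$ the current count of $A^\star$,
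$$\begin{aligned}
\mathbb P(\text{all indices}\le v_0)&=\Phi_{A^\star,n}(v_0)\,\mathbb P(\text{only }\theta_{A^\star}\text{ exceeds }v_0)\\
&\le\Phi_{A^\star,n}(v_0)\,\mathbb P(A(t)=A^\star).
\end{aligned}$$
An action is played at most once at each count. Summing over rounds and using (a), the expected number of plays of $A$ with $\theta_A\le v_0$ is at most $c_1\epsilon^{-k-1}$.

Plays with $\theta_A>v_0$ at a count where $\Phi_{A,n}(v_0)\ge T$ contribute at most $1$. By (b), the expected number of other counts is at most
$$1+c_3m^3/\epsilon^3+c_2m(L+1)/\epsilon^2.$$
Since $\Delta_A\le m$, this gives (10).

For (11), take $T$ large and put $v_1=v^\star-1/L>v_0$. Call a count $n$ *settled* if $\Phi_{A,n}(v_1)\ge T$ and $\Phi_{A,n}(v_0)\ge L^{k+1}$.

*Plays at settled counts.* Those with $\theta_A\le v_0$ or $\theta_A>v_1$ contribute $O(1)$, as above. The others require both $\theta_A>v_0$ and $\theta_{A^\star}\le v_1$. Their conditional probability in round $t$ is at most
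$$L^{-k-1}\min\{1,\Phi_{A^\star,M_{A^\star}(t-1)}(v_1)\}.$$
Split the rounds according to whether $A^\star$ is played. The sum of these minima is then at most
$$\sum_{A'\ne A^\star}M_{A'}(T)+\sum_n\Phi_{A^\star,n}(v_1).$$
By (10) and (a), this has expectation $O(L^{k+1})$. So settled counts contribute $O(1)$ in total.

*Number of unsettled counts.* The function $I$ is jointly convex, being a partial minimum of a convex function. Let $(g,g_0)$ be a subgradient at $(x^A,v^\star)$, and put
$$W_n=nI_A+ng^\top(\hat x_n-x^A).$$
This is a random walk with drift $I_A$ and subgaussian steps.

Let $n_1=\lceil L/(2I_A)\rceil$. Discard the counts $n\ge n_1$ at which the event in (b) occurs or $\|\hat x_n-x^A\|>\rho$. Their expected number is $O(1)$. Every remaining $n\ge n_1$ has $\Phi_{A,n}(v_0)\ge L^{k+1}$, and it is settled if $n\ge c_2mL/\epsilon^2$. Otherwise $n$ is of order $L$, and (c) gives
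$$\ln\Phi_{A,n}(v_1)\ge W_n-ng_0/L-b\ln n+\ln\rho\ge W_n-b\ln L-c'.$$
Such a count is unsettled only if $W_n\le h:=L+b\ln L+c'$.

For $n<n_1$ we have $h-nI_A\ge L/3$, so the expected number of these $n$ with $W_n>h$ is $O(1)$. The expected number of unsettled counts is therefore at most
$$\mathbb E|\{n\ge0:W_n\le h\}|+O(1).$$

Let $\tau$ be the first $n$ with $W_n>h$. Lorden's inequality [17] states that $\mathbb E(W_\tau-h)\le\mathbb E[(W_1^+)^2]/\mathbb EW_1$ for a walk with i.i.d. steps of positive mean and any $h\ge0$. Wald's identity then gives $\mathbb E\tau\le h/I_A+O(1)$. The expected number of later times with $W_n\le h$ is at most $\sum_n\mathbb P(W_n<0)<\infty$. This proves (11). ∎

### 6.2 Putting everything together

Appendix B shows that MOS$(k)$ satisfies (a)–(c) with $b=r/2-k$, and with $c_1,c_2,c_3$ independent of $m$. It also shows that U-CTS satisfies them with $k=m$ and $b=-r/2$. Multiplying (10) and (11) by $\Delta_A$ and summing over actions proves Theorems 2 and 3.

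On $\Theta_m$, the coefficient in Theorem 1 is $(m/2-k)C(\mu)$, and the one in Theorem 3 is $-(m/2)C(\mu)$. Both parts of Corollary 4 follow. Applying its second part to U-CTS itself excludes any degree below $m$. ∎

## 7 Conclusion

At the optimal leading constant, each power of $1/\Delta_{\min}$ removed from the additive term raises the best achievable regret on disjoint actions by exactly $C(\mu)\ln\ln T$, to second order. On $\Theta_m$, natural TS lies on the resulting frontier $b+k=m/2$. The lower bound holds for all action sets. Its tightness for overlapping actions remains open.

## Appendix A: Study of the function $I$

Some coordinate lies outside $S$, so (3) gives $0<\eta<1/V_0$. Strong convexity and (3) give, for all $z\in J^m$,
$$D(x,z)\ge I(x,v)+\eta(\mathbf 1^\top z-v)+\sum_{i\in S}\zeta_i(u-z_i)+\tfrac12\|z-y\|^2.\tag{12}$$

**Lemma 10.** Near a regular pair, $S$ is constant and $y,\eta,\zeta$ are continuous. Almost every instance is regular. The set $\Theta_m$ is open, and $C(\mu)\ge V_0^3d/(5\Delta_{\min})$ on a nonempty open subset of it.

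**Proof.** The unique minimizer $y$ is continuous in $(x,v)$. Reading (3) at a coordinate outside $S$ shows that $\eta$ is continuous, and hence so is $\zeta$. The strict inequalities $y_i<u$ off $S$ and $\zeta_i>0$ on $S$ persist nearby. So $S$ is locally constant and $\Theta_m$ is open.

For fixed $v$ and $S$, (3) gives $x_i=y_i-V(y_i)(\eta-\zeta_i)$. Here $y$ has $m-r$ free parameters. At an irregular pair, $(\eta,\zeta)$ has at most $r-1$ nonzero entries. The irregular $x$ thus lie in finitely many smooth images of $(m-1)$-dimensional sets. Fubini's theorem gives the second claim.

Finally, take $y=(u,\dots,u,(u_0+u)/2)$ and $v=\mathbf 1^\top y$. Choose a small $\eta>0$, put $\zeta_i=\eta/2$ for $i<m$, and define $x$ by (3). Give one block the means $v/m$ and every other block the means $x$. This instance lies in $\Theta_m$, with $\Delta_A\ge mV_0\eta/2$ and $I_A\le m\eta^2/(2V_0)$. Therefore
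$$C(\mu)\Delta_{\min}\ge(d-m)V_0^3/2\ge dV_0^3/4,$$
and continuity gives the last claim. ∎

## Appendix B: Verification of properties (a)–(c)

### B.1 Property (a)

*MOS.* Take $y=x_i$ in the minimum defining $\psi_{i,n}$. Likelihood ratios have mean one, so $\mathbb E_x\psi_{i,n}(\eta)\le e^{-n\eta x_i}$. By independence of the items,
$$\sum_n\mathbb E_x\Phi_n(\mathbf 1^\top x-\epsilon)\le\int_0^{1/V_0}\eta^{k+1}\sum_{n\ge1}n^ke^{-n\eta\epsilon}\,d\eta\le c_1\epsilon^{-k-1}.$$
The last step uses $\sup_{s>0}s^{k+1}\sum_{n\ge1}n^ke^{-ns}<\infty$.

*U-CTS.* Put $v=\mathbf 1^\top x-\epsilon$ and $\kappa=V_0|J|/(32m^2)$. For $z\in J^m$ with $\mathbf 1^\top z\le v$, set
$$s=\|z-x\|_\infty\ge\epsilon/m,\qquad t=\epsilon/(4ms)\le1/4.$$
Let $Y_z$ be the set of points $y=x+t(z-x)+e$ in $J^m$ with $\|e\|_\infty\le\kappa\epsilon$. Its volume $|Y_z|$ is at least $(\kappa\epsilon)^m$, and all its points satisfy $\mathbf 1^\top y\ge\mathbf 1^\top x-\epsilon/2>v$.

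Put $q_i=(x_i-y_i)(z_i-y_i)/V(y_i)$. Direct calculation shows that $\mathbb E_x[\ell_{i,1}(z_i)/\ell_{i,1}(y_i)]$ equals $e^{q_i}$ in the Gaussian model and $1+q_i\le e^{q_i}$ in the Bernoulli model. For $y\in Y_z$,
$$\begin{aligned}
(x_i-y_i)(z_i-y_i)&=-t(1-t)(z_i-x_i)^2-(1-2t)(z_i-x_i)e_i+e_i^2\\
&\le-\tfrac34t(z_i-x_i)^2+2\kappa\epsilon s.
\end{aligned}$$
Hence $\sum_iq_i\le-\frac34ts^2+2m\kappa\epsilon s/V_0\le-\epsilon s/(8m)$.

By Cauchy–Schwarz, the reciprocal of the denominator of $\Phi_n(v)$ is at most $|Y_z|^{-2}\int_{Y_z}\ell_n(y)^{-1}dy$. Use this for each $z$ in the numerator, take expectations, and sum the geometric series:
$$\sum_n\mathbb E_x\Phi_n(v)\le(\kappa\epsilon)^{-m}\int_{J^m}\Big(1+\frac{8m}{\epsilon\|z-x\|_\infty}\Big)dz\le c_1\epsilon^{-m-1}.$$
The singularity is integrable, uniformly in $x$, because $m\ge2$.

### B.2 Property (b)

Put $v=\mathbf 1^\top x+\epsilon$ and $\delta=V_0\epsilon/(8\sqrt m)$. A centered $1$-subgaussian variable $\xi$ satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$. So $\|\hat x_n-x\|\le\delta$ except with probability at most $2^{m/2}e^{-n\delta^2/4}$. We work on this event. The identity
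$$\frac1n\ln\frac{\ell_n(z)}{\ell_n(x)}=-D(x,z)+\sum_i(\hat x_{n,i}-x_i)\int_{x_i}^{z_i}\frac{ds}{V(s)}$$
gives, for $z\in J^m$,
$$-\frac{\frac12\|z-x\|^2+\delta\|z-x\|}{V_0}\le\frac1n\ln\frac{\ell_n(z)}{\ell_n(x)}\le-\frac{\|z-x\|^2}2+\frac{\epsilon\|z-x\|}{8\sqrt m}.\tag{13}$$
The set $\mathcal Z=\{z\in J^m:\|z-x\|\le\delta\}$ has volume at least $(|J|V_0\epsilon/(8m))^m$. On this set, $\mathbf 1^\top z\le v$ and the left side of (13) is at least $-\epsilon^2/(32m)$.

For U-CTS, restrict the numerator to $\mathcal Z$. In the denominator $\|y-x\|\ge\epsilon/\sqrt m$, so the right side of (13) is at most $-3\epsilon^2/(8m)$.

For MOS, keep only the flat part of each kernel. Restrict $z$ to $\mathcal Z$ and $\eta$ to $[\epsilon/(2m),\epsilon/m]$. For all $y\in J^m$, (13) gives
$$\eta(v-\mathbf 1^\top y)-\frac1n\ln\frac{\ell_n(y)}{\ell_n(x)}\ge\eta\epsilon-\frac12\Big(\eta\sqrt m+\frac\epsilon{8\sqrt m}\Big)^2\ge\frac{\epsilon^2}{4m}.$$

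In both cases, using $m/\epsilon\ge1$,
$$\ln\Phi_n(v)\ge\frac{n\epsilon^2}{5m}-\frac{cm^2}{\epsilon},$$
where $c$ depends only on the reward model and, for MOS, on $k$. If $n\ge c_3m^3/\epsilon^3$, then $n\epsilon^2/m\ge c_3m^2/\epsilon\ge c_3m$. So (b) holds with $c_2=512/V_0^2$ and a large enough $c_3$.

### B.3 Property (c)

Write $\hat x=\hat x_n$, and let $\hat I,\hat y,\hat\eta,\hat\zeta$ correspond to $(\hat x,v')$. By Lemma 10, for small $\rho$ the set $S$ is unchanged and the positive multipliers stay bounded away from zero. Also, $\ell_n(z)$ is proportional to $e^{-nD(\hat x,z)}$. Below, $c>0$ denotes constants that may depend on $(x,v)$.

*U-CTS.* Restricting to $\|z-\hat x\|_\infty\le n^{-1/2}$ bounds the numerator below by $cn^{-m/2}$.

For the denominator, apply (12) and use the following coordinates: $\mathbf 1^\top z-v'$, the $u-z_i$ for $i\in S$, and $z_i-\hat y_i$ for all but one $i\notin S$. The Jacobian has absolute value one, and the first $r$ coordinates are nonnegative. The denominator is therefore at most
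$$e^{-n\hat I}\,\frac1{n\hat\eta}\Big(\prod_{i\in S}\frac1{n\hat\zeta_i}\Big)\Big(\frac{2\pi}n\Big)^{(m-r)/2}.$$
Hence $\Phi_n(v')\ge cn^{r/2}e^{n\hat I}$.

*MOS.* Let $\phi_i(\eta)=\min_{y\in J}\{\mathrm{kl}(\hat x_i,y)-\eta y\}$, with minimizer $y_i(\eta)$. Take $|\eta-\hat\eta|\le n^{-1/2}$. Restrict the integral in $\psi_{i,n}$ to $|z-\hat x_i|\le n^{-1/2}$. Strong convexity gives
$$\psi_{i,n}(\eta)\ge c\,e^{n\phi_i(\eta)}\min_{y\in J}\ e^{n(y-y_i(\eta))^2/2}\Big(n^{-1/2}+e^{-\sqrt n\,|\hat x_i-y+\eta V(y)|}\Big).$$

For $i\in S$, the minimum is at least $n^{-1/2}$.

For $i\notin S$, the point $y_i(\eta)$ is close to $y_i(\hat\eta)=\hat y_i$, so it is interior to $J$. Therefore $\hat x_i=y_i(\eta)-\eta V(y_i(\eta))$. Since $|V'|\le1$,
$$|\hat x_i-y+\eta V(y)|\le(1+1/V_0)\,|y-y_i(\eta)|.$$
The minimum is then at least $e^{-(1+1/V_0)^2/2}$.

Finally, (12) implies
$$\eta v'+\sum_i\phi_i(\eta)\ge\hat I-\frac m2(\eta-\hat\eta)^2.$$
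Integrating over $|\eta-\hat\eta|\le n^{-1/2}$ gives
$$\Phi_n(v')\ge c\,n^{k}\,n^{-1/2}\,n^{-|S|/2}e^{n\hat I}=c\,n^{k-r/2}e^{n\hat I}.\qquad∎$$
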